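# On the Existence of Convex, Calibrated Ranking Losses under Noise Conditions: A Characterization and its Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex surrogate losses for learning to rank when predictions are made by sorting scores. No such loss is calibrated on all distributions with respect to the Average Precision (AP), the Expected Reciprocal Rank (ERR) or the Pairwise Disagreement (PD). We ask which noise conditions restore calibration. A noise condition is any finite union of polytopes of distributions, and the loss may use auxiliary outputs that the sort ignores. We prove that, for every evaluation metric, a convex calibrated loss exists if and only if some optimal scoring rule remains optimal under local averaging. The loss can then be chosen polyhedral, with a linear regret bound. For the PD, the criterion becomes an explicit, decidable condition on feedback arc sets. For the AP and the ERR, existence is undecidable with six items, and with eleven items if auxiliary outputs are forbidden. For general metrics given by a table, it is undecidable with neither a noise condition nor auxiliary outputs.

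## 1 Introduction

Most algorithms for learning to rank minimize a convex function of predicted scores and then sort the items by these scores. The convex function replaces an evaluation metric that is hard to optimize directly. The replacement is justified when the loss is calibrated, which means that its near-minimizers induce optimal rankings [14].

Calauzènes, Usunier and Gallinari [4] proved that no convex loss of the scores is calibrated with respect to the AP, the ERR or the PD. They left open whether low noise conditions restore calibration, and whether non-convex losses do better. Some sufficient conditions are known. Duchi et al. [7] gave one for the PD, and Ramaswamy et al. [13] gave others for the PD and the AP. Calauzènes and Usunier [3] settled the case with no noise condition, for metrics that treat the items symmetrically and satisfy a monotonicity assumption. In that case, a convex calibrated loss exists exactly when sorting by an expected utility is optimal, and otherwise optimal scoring rules must be discontinuous. Another line of work replaces the sort by a decoder designed together with the loss [8, 12, 13]. A convex calibrated loss then always exists, but decoding may be intractable.

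Our main contribution is an answer to the question about noise conditions, with the sort as the decoder. We consider finite unions of polytopes of distributions, and we allow the loss to have auxiliary outputs that are discarded before sorting. For the three metrics above, this is equivalent to adding items that are never relevant.

- **Characterization.** For any metric, a convex calibrated loss exists if and only if some optimal scoring rule remains optimal under local averaging (Theorem 2). As a consequence, convex losses and continuous scoring rules have the same infimal worst-case regret (Corollary 3).
- **The PD.** The criterion is decidable. On a convex noise condition, it says that one fixed set of arcs gives a minimum feedback arc set for every distribution (Theorem 5).
- **The AP and the ERR.** No algorithm decides whether a convex calibrated loss exists under a given noise condition. This holds with six items, and it holds with eleven items for losses of the scores alone (Theorem 6).
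- **General metrics.** For a metric given by a table, existence is undecidable in the original framework of [4], with no noise condition and no auxiliary output (Theorem 10).

The impossibility proofs of [3, 4] rest on the connectedness of the set of optimal scores. Our results show how far this idea goes. With auxiliary outputs, it accounts for every obstruction for the PD. For the AP and the ERR, optimal scores can also wind around holes, and these windings encode integer arithmetic. No effective test can then separate the noise conditions that admit a convex calibrated loss from those that do not.

Section 2 describes the framework. Section 3 states the characterization, and Section 4 applies it. Section 5 concludes, and Section 6 contains the proof of Theorem 2.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The set of permutations of $[n]$ is $\mathfrak S_n$, the convex hull is $\operatorname{conv}$, and $I(\cdot)$ is an indicator. A polytope is the convex hull of finitely many points. A function is *polyhedral* if it is a maximum of finitely many affine functions, and *coercive* if it tends to $+\infty$ at infinity. Polytopes given as inputs to algorithms have rational vertices.

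## 2 Ranking Framework

### 2.1 Framework and Definitions

There are $n$ items and a finite feedback space $\mathcal Y$. In a ranking $\sigma\in\mathfrak S_n$, the item of rank $k$ is $\sigma(k)$, and $S_k=\{\sigma(1),\dots,\sigma(k)\}$ is the set of the first $k$ items. A vector of scores $\mathbf s\in\mathbb R^n$ induces the rankings

$$\operatorname{argsort}(\mathbf s)=\{\sigma\in\mathfrak S_n : s_{\sigma(1)}\ge\dots\ge s_{\sigma(n)}\}.$$

An evaluation metric is a function $r:\mathcal Y\times\mathfrak S_n\to\mathbb R$, where lower values are better. Table 1 gives the three metrics of interest. We use binary relevance for the AP and the ERR, and we identify a feedback with its set of relevant items.

**Table 1: Evaluation metrics.** The AP and the ERR are negated, and $S_0=\emptyset$.

| Metric | Feedback $y$ | $r(y,\sigma)$ |
|---|---|---|
| AP | nonempty subset of $[n]$ | $-\sum_{k=1}^n\frac{c_y(S_k)-c_y(S_{k-1})}{k}$, with $c_y(S)=\frac{\lvert y\cap S\rvert(\lvert y\cap S\rvert+1)}{2\lvert y\rvert}$ |
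| ERR | subset of $[n]$ | the same sum, with $c_y(S)=1-2^{-\lvert y\cap S\rvert}$ |
| PD | directed acyclic graph on $[n]$ | $\sum_{i\to j\in y} I(\sigma^{-1}(i)>\sigma^{-1}(j))$ |

A *surrogate loss with $m$ auxiliary outputs* is a function $\ell:\mathcal Y\times\mathbb R^n\times\mathbb R^m\to\mathbb R_+$. It is convex, polyhedral or coercive if every $\ell(y,\cdot,\cdot)$ is, as a function on $\mathbb R^{n+m}$. The learner predicts a pair $(\mathbf s,\mathbf u)$ for each query and sorts $\mathbf s$. The setting of [4] is $m=0$.

Let $\mathcal P\subset\mathbb R^{\mathcal Y}$ be the set of distributions on $\mathcal Y$. A *noise condition* is a nonempty finite union of polytopes $\mathcal Q\subseteq\mathcal P$. It expresses the assumption that the distribution of the feedback given the query always lies in $\mathcal Q$. Unions are needed to cover usual assumptions, such as the acyclicity of the expected preferences.

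### 2.2 Outline of the Analysis

The near-minimizers of a convex risk form a convex set, and this set contains the sufficiently good predictions for all nearby distributions. Scores chosen for nearby distributions can thus be averaged safely. Section 3 shows that convexity imposes nothing else once auxiliary outputs are available.

The question then concerns only the sets of optimal scores. For the PD, their connected components are convex. For the AP and the ERR, six items suffice to reproduce a plane with two holes, and Section 4 uses this plane to encode Diophantine equations.

## 3 A Characterization of Convex Calibration

### 3.1 Calibration under a Noise Condition

For $p\in\mathcal P$, the inner risks are

$$R(p,\sigma)=\sum_y p(y)\,r(y,\sigma),\qquad L(p,\mathbf s,\mathbf u)=\sum_y p(y)\,\ell(y,\mathbf s,\mathbf u).$$

Their infima are $\underline R(p)$ and $\underline L(p)$, and the *regret* of $\sigma$ is $R(p,\sigma)-\underline R(p)$. For $\varepsilon\ge0$ and $\delta>0$, define

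$$\begin{aligned}
\mathcal A_\varepsilon(p)&=\{\sigma: R(p,\sigma)\le \underline R(p)+\varepsilon\},\\
\mathcal U_\varepsilon(p)&=\{\mathbf s:\operatorname{argsort}(\mathbf s)\subseteq\mathcal A_\varepsilon(p)\},\\
\mathcal M_\ell(p,\delta)&=\{\mathbf s:\exists\mathbf u,\ L(p,\mathbf s,\mathbf u)<\underline L(p)+\delta\}.
\end{aligned}$$

The set $\mathcal U_\varepsilon(p)$ is open, because $\operatorname{argsort}(\mathbf s')\subseteq\operatorname{argsort}(\mathbf s)$ for $\mathbf s'$ close to $\mathbf s$.

**Definition 1.** *The loss $\ell$ is $\varepsilon$-calibrated on $\mathcal Q$ if*

$$\forall p\in\mathcal Q,\ \exists\delta>0:\quad \mathcal M_\ell(p,\delta)\subseteq\mathcal U_\varepsilon(p).$$

*It is calibrated on $\mathcal Q$ if this holds with $\varepsilon=0$.*

For $m=0$, $\mathcal Q=\mathcal P$ and $\varepsilon=0$, this is the notion used in [4] (see the proof of their Lemma 5). For a convex loss, the treatment of ties does not matter. Indeed, $\mathcal M_\ell(p,\delta)$ is open, so every ranking it induces is induced by one of its points without ties.

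### 3.2 Calibration through Stable Scoring Rules

A *scoring rule* is any function $g:\mathcal Q\to\mathbb R^n$. It is *$\varepsilon$-optimal* if $g(p)\in\mathcal U_\varepsilon(p)$ for all $p\in\mathcal Q$. It is *$\varepsilon$-stable* if every $p\in\mathcal Q$ has a neighborhood $N$ in $\mathcal Q$ such that

$$\operatorname{conv} g(N)\subseteq\mathcal U_\varepsilon(p).$$

A stable rule may be discontinuous, and its definition involves no loss function.

**Theorem 2.** *For every metric $r$, noise condition $\mathcal Q$ and $\varepsilon\ge0$, the following are equivalent.*

*(i) Some convex loss, with finitely many auxiliary outputs, is $\varepsilon$-calibrated on $\mathcal Q$.*

*(ii) There is an $\varepsilon$-stable scoring rule on $\mathcal Q$.*

*(iii) There are polytopes $\mathcal Q_1,\dots,\mathcal Q_J$ with union $\mathcal Q$, and vectors $\mathbf s^1,\dots,\mathbf s^J$, such that $\operatorname{conv}\{\mathbf s^j:p\in\mathcal Q_j\}\subseteq\mathcal U_\varepsilon(p)$ for all $p\in\mathcal Q$.*

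*(iv) For every linear map $\phi:\mathbb R^{\mathcal Y}\to\mathbb R^m$ that is injective on $\mathcal Q$, some coercive polyhedral loss with $m$ auxiliary outputs is $\varepsilon$-calibrated on $\mathcal Q$. Moreover, there is a constant $B$ such that, for all $p\in\mathcal Q$, all $(\mathbf s,\mathbf u)$ and all $\sigma\in\operatorname{argsort}(\mathbf s)$,*

$$R(p,\sigma)-\underline R(p)\le\varepsilon+B\,\big(L(p,\mathbf s,\mathbf u)-\underline L(p)\big).\tag{1}$$

The proof is deferred to Section 6. Integrating (1) over the queries gives the same inequality between excess risks, for every data distribution that satisfies the noise condition.

### 3.3 Implications for Continuous Rules and for Losses of the Scores Alone

**Corollary 3.** *If there is a continuous $\varepsilon$-optimal scoring rule on $\mathcal Q$, then the conditions of Theorem 2 hold. Conversely, if they hold, then there is a continuous $\varepsilon'$-optimal scoring rule on $\mathcal Q$ for every $\varepsilon'>\varepsilon$.*

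*Proof.* Let $g$ be continuous and $\varepsilon$-optimal. The open set $\mathcal U_\varepsilon(p)$ contains a ball around $g(p)$, so $g$ is $\varepsilon$-stable.

Conversely, let $g$ be $\varepsilon$-stable, with open neighborhoods $N_p$. Shrink them so that $\mathcal A_\varepsilon(p)\subseteq\mathcal A_{\varepsilon'}(p')$ for all $p'\in N_p$. By compactness, there is $\eta>0$ such that every ball of radius $\eta$ in $\mathcal Q$ lies in some $N_p$. Cover $\mathcal Q$ by finitely many such balls, with centers $q_i$, and take a subordinate partition of unity $(\psi_i)$.

The rule $\bar g=\sum_i\psi_i\,g(q_i)$ is continuous. If the ball around $p'$ lies in $N_p$, then $\bar g(p')\in\operatorname{conv}g(N_p)\subseteq\mathcal U_\varepsilon(p)\subseteq\mathcal U_{\varepsilon'}(p')$. $\square$

This limits what non-convex losses can offer. If a calibrated loss has a minimizer that depends continuously on $p\in\mathcal Q$, then a convex loss with auxiliary outputs is calibrated on $\mathcal Q$ as well.

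Auxiliary outputs can also be viewed as ordinary scores. For the metrics of Table 1, let $\mathcal Q^{+m}$ be the noise condition obtained by adding $m$ items that are never relevant. For the PD, these are items that are never compared.

**Corollary 4.** *Let $r$ be the AP, the ERR or the PD, and suppose that some linear map to $\mathbb R^m$ is injective on $\mathcal Q$. The conditions of Theorem 2 hold if and only if some convex loss without auxiliary outputs is $\varepsilon$-calibrated on $\mathcal Q^{+m}$.*

*Proof.* Moving the new items to the end of a ranking never increases $r$. Once they are at the end, $r$ equals its value on the ranking of the original items. The optimal risk is therefore unchanged, and a ranking with regret at most $\varepsilon$ restricts to a ranking with regret at most $\varepsilon$. Given a loss for $\mathcal Q^{+m}$, we obtain (i) by treating the new scores as auxiliary outputs.

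Conversely, take the loss of (iv). By coercivity, the points with $L(p,\mathbf s,\mathbf u)<\underline L(p)+1$ lie in a bounded set independent of $p$. Translate $\mathbf u$ so that, on this set, its coordinates are below all those of $\mathbf s$. Then use $\mathbf u$ as the scores of the new items, and set the loss to zero on feedbacks that involve them. $\square$

## 4 Existence and Undecidability Results

### 4.1 The Pairwise Disagreement

Let $w_{ij}(p)$ be the probability of the arc $i\to j$ minus that of $j\to i$. The *majority graph* $E(p)$ consists of the arcs $(i,j)$ with $w_{ij}(p)>0$, weighted by $w_{ij}(p)$. Up to a term independent of $\sigma$, the risk $R(p,\sigma)$ is the weight of the arcs of $E(p)$ that $\sigma$ reverses. A ranking is thus optimal exactly when these arcs form a *minimum feedback arc set*, that is, a set of least weight whose removal leaves $E(p)$ acyclic.

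**Theorem 5.** *For the PD, a convex loss with auxiliary outputs is calibrated on $\mathcal Q$ if and only if one can choose a minimum feedback arc set $D(p)$ of $E(p)$ for each $p\in\mathcal Q$ so that, for all $i,j$, the truth of $(i,j)\in D(p)$ is constant on each connected component of $\{p\in\mathcal Q:w_{ij}(p)>0\}$. This condition is decidable.*

*If $\mathcal Q$ is convex, the condition says that there is one set of arcs $D$ such that $D\cap E(p)$ is a minimum feedback arc set of $E(p)$ for every $p\in\mathcal Q$.*

*Proof.* Let $g$ be $0$-stable and let $(i,j)\in E(p)$. No $\mathbf s\in\mathcal U_0(p)$ has $s_i=s_j$. Otherwise $\mathbf s$ would induce two rankings that differ by the exchange of the adjacent items $i$ and $j$, and their risks differ by $w_{ij}(p)$. As in [4, Theorem 3], convexity then forces $g_i-g_j$ to have constant sign near $p$. We take for $D(p)$ the arcs of $E(p)$ that $g(p)$ reverses.

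Conversely, given the sets $D(p)$, define the convex sets

$$K_p=\{\mathbf s:\ s_i>s_j\text{ for }(i,j)\in E(p)\setminus D(p),\ \ s_i<s_j\text{ for }(i,j)\in D(p)\}\subseteq\mathcal U_0(p).$$

A topological order of $E(p)\setminus D(p)$ reverses a subset of $D(p)$, and this subset is all of $D(p)$ by minimality. Hence $K_p\neq\emptyset$. For $p'\in\mathcal Q$ near $p$, we have $E(p)\subseteq E(p')$ and $D(p')\cap E(p)=D(p)$, so $K_{p'}\subseteq K_p$. Any choice of $g(p)\in K_p$ is therefore $0$-stable, and Theorem 2 gives the equivalence.

There are finitely many components, and they can be computed. This leaves finitely many candidates for $D(\cdot)$, each of which is checked by linear programming. If $\mathcal Q$ is convex, each set $\{p\in\mathcal Q:w_{ij}(p)>0\}$ has at most one component. $\square$

**Remark 1.** The choice $D(p)=\emptyset$ covers the set of all distributions with an acyclic majority graph. Cycles are also allowed, for instance a cycle on three items whose lightest arc is always the same. Calibration fails as soon as the arc to be reversed has to change while the cycle persists.

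### 4.2 The Average Precision and the Expected Reciprocal Rank

**Theorem 6.** *Let $r$ be the AP or the ERR. Given a noise condition made of rational polytopes of dimension at most two, the following questions are undecidable.*

*(a) With six items, is some convex loss with auxiliary outputs calibrated on it?*

*(b) With eleven items, is some convex loss without auxiliary outputs calibrated on it?*

We use the negative solution of Hilbert's tenth problem [6, 11]: no algorithm decides whether a finite system $\Sigma$ of equations of the forms

$$X_i=1,\qquad X_i+X_j=X_k,\qquad X_iX_j=X_k$$

has a solution in the integers. We translate $\Sigma$ into a question about maps to the plane, then about scores, and finally about distributions. The first step uses an encoding of multiplication due to Büchi and Senger [1], which was carried over to groups in [5]. Reductions from Hilbert's tenth problem to the existence of continuous maps appear in [2].

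**From equations to the plane.** In the free group on $\alpha,\beta$, let $e_\alpha$ and $e_\beta$ be the sums of the exponents of $\alpha$ and of $\beta$. We replace $\Sigma$ by the following conditions on unknown group elements.

- Each $X_i$ gives an unknown $\gamma_i$ that must commute with $\alpha$.
- The equations $X_i=1$ and $X_i+X_j=X_k$ become $\gamma_i=\alpha$ and $\gamma_i\gamma_j=\gamma_k$.
- Each equation $X_iX_j=X_k$ gives two new unknowns $h,h'$. We require that $h$ commute with $\gamma_i\beta$, that $h'$ commute with $\alpha\beta$, and that

$$e_\alpha(h'\gamma_j^{-1})=0,\qquad e_\beta(hh'^{-1})=0,\qquad e_\alpha(h\gamma_k^{-1})=0.$$

A member of a free basis commutes only with its own powers, and $\{\alpha,\alpha^X\beta\}$ is a basis for every integer $X$. The commutation conditions thus say that $\gamma_i=\alpha^{X_i}$, $h=(\alpha^{X_i}\beta)^a$ and $h'=(\alpha\beta)^b$ for some integers $X_i,a,b$. The displayed conditions say that $b=X_j$, $a=b$ and $aX_i=X_k$. The group conditions are therefore solvable exactly when $\Sigma$ is.

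Each condition has the form $\omega=1$, $e_\alpha(\omega)=0$ or $e_\beta(\omega)=0$, for a word $\omega$ in $\alpha$, $\beta$ and the unknowns. We call these types $0$, $\alpha$ and $\beta$. Let $W$ be a graph made of loops of three edges that share a single vertex $o$, with one loop for $\alpha$, one for $\beta$, and one for each unknown. For each condition, attach a disc along the path that spells $\omega$, and triangulate it using new interior vertices. This gives a finite two-dimensional simplicial complex $Z$.

Table 2 lists constraints $C$ on rankings of six items, each with a subcomplex $Z_C$ and a condition on points $(\xi,\zeta)$ of the plane. A continuous map $f:Z\to\mathbb R^2$ is *admissible* if, for every $C$, its values on $Z_C$ satisfy the planar condition of $C$.

**Table 2: Constraints for Theorem 6.**

| Constraint $C$ | Planar condition | Subcomplex $Z_C$ |
|---|---|---|
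| 1 before 4 | none | $Z$ |
| 5 before 6 | none | $Z$ |
| item 5 has rank 2 or 3 | $(\xi,\zeta)\ne(1,1)$ | $W$ and the discs of types $0,\alpha$ |
| item 6 has rank 4 or 5 | $(\xi,\zeta)\ne(0,0)$ | $W$ and the discs of types $0,\beta$ |
| 2 before 4 | $\xi>0$ | the loop $\alpha$ |
| 1 before 2 | $\xi<1$ | first edge of $\alpha$ |
| 3 before 1 | $\zeta>1$ | second edge of $\alpha$ |
| 1 before 3 | $\zeta<1$ | the loop $\beta$ |
| 3 before 4 | $\zeta>0$ | first edge of $\beta$ |
| 4 before 2 | $\xi<0$ | second edge of $\beta$ |
| 2 before 3 | $\xi>\zeta$ | third edges of $\alpha$ and $\beta$ |

**Lemma 7.** *An admissible map exists if and only if $\Sigma$ is solvable.*

*Proof.* Let $\Pi=\mathbb R^2\setminus\{(0,0),(1,1)\}$. Let $f_0$ map the loops $\alpha$ and $\beta$ to the triangular paths

$$(\tfrac23,\tfrac13)\to(\tfrac23,2)\to(3,2)\to(\tfrac23,\tfrac13)\quad\text{and}\quad(\tfrac23,\tfrac13)\to(-1,\tfrac13)\to(-1,-2)\to(\tfrac23,\tfrac13).$$

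These paths satisfy the planar conditions. The first triangle surrounds $(1,1)$, the second surrounds $(0,0)$, and they meet only at their base point. They therefore freely generate the fundamental group of $\Pi$. A loop of $\Pi$ is contractible in $\mathbb R^2\setminus\{(1,1)\}$ exactly when $e_\alpha$ vanishes on its class. The same holds for $(0,0)$ and $e_\beta$.

Given a solution of the group conditions, extend $f_0$ by mapping the loop of each unknown to a loop of $\Pi$ that represents its value. Each condition says that the boundary of its disc is contractible in the region allowed for that disc. The map thus extends to an admissible map.

Conversely, let $f$ be admissible. On each edge of $\alpha$ and $\beta$, the inequalities of Table 2 define a convex subset of $\Pi$. The straight-line homotopy from $f$ to $f_0$ on these two loops therefore stays in $\Pi$. It follows that $f(\alpha)$ and $f(\beta)$ freely generate the fundamental group of $\Pi$ at $f(o)$, with the same interpretation of $e_\alpha$ and $e_\beta$. Since $f$ extends over the discs, the classes of the other loops solve the group conditions. $\square$

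**From the plane to scores.** We say that $\mathbf s\in\mathbb R^6$ satisfies $C$ if every ranking in $\operatorname{argsort}(\mathbf s)$ does. For the constraint "$i$ before $j$", this means $s_i>s_j$.

**Lemma 8.** *There is a continuous map $\Lambda:\mathbb R^2\to\mathbb R^6$ such that $\Lambda(\xi,\zeta)$ satisfies $C$ whenever $(\xi,\zeta)$ satisfies the planar condition of $C$. Conversely, if a continuous map $Z\to\mathbb R^6$ satisfies each $C$ on $Z_C$, then an admissible map exists.*

*Proof.* Let $v_1\ge v_2\ge v_3\ge v_4$ be the sorted values of $1,\xi,\zeta,0$, and set

$$\Lambda(\xi,\zeta)=\Big(1,\ \xi,\ \zeta,\ 0,\ \frac{v_1+v_2+v_3}{3},\ \frac{v_2+v_3+v_4}{3}\Big).$$

We have $s_5>s_6$ because $v_1>v_4$, and the other precedence constraints are immediate. If $(\xi,\zeta)\neq(1,1)$, then $v_1>v_3$. In that case $v_1>s_5>v_3$, so item 5 has rank 2 or 3. If $(\xi,\zeta)\ne(0,0)$, then similarly $v_2>s_6>v_4$, so item 6 has rank 4 or 5.

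For the converse, the given map has $s_1>s_4$ everywhere, so we can put

$$f=\frac{(s_2-s_4,\ s_3-s_4)}{s_1-s_4}.$$

The planar inequalities follow from the precedence constraints. Suppose $f=(1,1)$, so that $s_1=s_2=s_3>s_4$. If $s_5\ge s_1$, then item 5 can be ranked first, because $s_5>s_6$. If $s_5<s_1$, then its rank is at least 4. In both cases its rank constraint fails. Likewise, $f=(0,0)$ gives $s_2=s_3=s_4<s_1$, and item 6 either can be ranked last or has rank at most 3. Hence $f$ is admissible. $\square$

The following property holds whether or not $\Sigma$ is solvable.

**(F)** For each $z\in Z$, some ranking satisfies all the constraints $C$ with $z\in Z_C$.

To see this, sort $\Lambda(f_0(z))$ if $z$ lies on $\alpha$ or $\beta$, and sort $\Lambda(f_0(o))$ otherwise.

**From scores to distributions.** The next lemma is the only step of the construction that uses the formulas of the metrics.

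**Lemma 9.** *Let $r$ be the AP or the ERR on six items. For each constraint $C$, there is a rational signed measure $\mu_C$ on the nonempty subsets of $[6]$ that gives mass zero to each level $\{y:|y|=k\}$ and satisfies*

$$\sum_y\mu_C(y)\,r(y,\sigma)=\text{constant}+P_C(\sigma),$$

*where $P_C(\sigma)=0$ if $\sigma$ satisfies $C$, and $P_C(\sigma)\ge1/30$ otherwise.*

*Proof.* Summation by parts gives

$$r(y,\sigma)=-\frac{c_y([6])}{6}-\sum_{k=1}^5\frac{c_y(S_k)}{k(k+1)}.$$

Write $\chi_i=I(i\in S)$. For singletons and pairs, the functions $c_y$ are

$$\begin{aligned}
\text{AP:}\quad&c_{\{i\}}=\chi_i,&c_{\{i,j\}}&=\tfrac12(\chi_i+\chi_j)+\tfrac12\chi_i\chi_j,\\
\text{ERR:}\quad&c_{\{i\}}=\tfrac12\chi_i,&c_{\{i,j\}}&=\tfrac12(\chi_i+\chi_j)-\tfrac14\chi_i\chi_j.
\end{aligned}$$

In both cases they span the polynomials in the $\chi_i$ of degree at most two with no constant term.

For the constraint "$i$ before $j$", let $\Phi_C(S)=\chi_j(1-\chi_i)$. For the constraint "$i$ has rank $a$ or $a+1$", let

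$$\Phi_C(S)=\chi_i\,(a-|S|)_++(1-\chi_i)(|S|-a)_+=\chi_i\,(a-|S|)+(|S|-a)_+.$$

Each $\Phi_C$ takes nonnegative integer values, and it vanishes on all of $S_1,\dots,S_5$ exactly when $\sigma$ satisfies $C$. We put $P_C(\sigma)=\sum_{k=1}^5\Phi_C(S_k)/(k(k+1))$.

Each $\Phi_C$ is a quadratic polynomial as above plus a function of $|S|$, and the latter contributes only a constant to $P_C$. Some rational signed measure therefore has risk $P_C$ up to a constant. Subtract from it its average over all renamings of the items. This average has the same risk for every ranking, and it has the same mass as the original measure on every level. $\square$

*Proof of Theorem 6.* We identify each $z\in Z$ with its vector of barycentric coordinates $(z_v)$, indexed by the vertices of $Z$. Define

$$\lambda_C(z)=\big(\tfrac14-\operatorname{dist}_\infty(z,Z_C)\big)_+,\qquad \rho(z)_v=\frac{(z_v-1/4)_+}{\sum_{v'}(z_{v'}-1/4)_+}.$$

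Some coordinate of $z$ is at least $1/3$, so $\rho:Z\to Z$ is well defined and continuous. If $\lambda_C(z)>0$, then the support of $\rho(z)$ is contained in the support of a nearest point of $Z_C$. Hence

$$\lambda_C(z)>0\ \Rightarrow\ \rho(z)\in Z_C.\tag{2}$$

The distributions on nonempty subsets of $[6]$ that are invariant under renaming form a five-dimensional simplex, parametrized by the law of $|y|$. Each of them gives the same risk to all rankings. Place the vertices of $Z$ at rational interior points of this simplex, any six of which are affinely independent, and extend affinely on each simplex of $Z$. Two simplices of $Z$ have at most six vertices in total, so the resulting map $z\mapsto\pi_z$ is injective. Set

$$p_z=\pi_z+\kappa\sum_C\lambda_C(z)\,\mu_C,\qquad\mathcal Q=\{p_z:z\in Z\},$$

where the rational number $\kappa>0$ is small enough for all $p_z$ to be distributions. The map $z\mapsto p_z$ is piecewise affine with rational data. Thus $\mathcal Q$ is a finite union of polytopes of dimension at most two, and it can be computed from $\Sigma$.

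The law of $|y|$ is the same under $p_z$ as under $\pi_z$. It follows that $z\mapsto p_z$ is a homeomorphism onto $\mathcal Q$, and that a linear map to $\mathbb R^5$ is injective on $\mathcal Q$.

By (2) and (F), some ranking satisfies all the constraints with $\lambda_C(z)>0$. Lemma 9 then gives

$$R(p_z,\sigma)-\underline R(p_z)=\kappa\sum_C\lambda_C(z)\,P_C(\sigma).\tag{3}$$

Suppose that $\Sigma$ is solvable, and let $f$ be admissible. By (2), (3) and Lemma 8, the rule $p_z\mapsto\Lambda(f(\rho(z)))$ is continuous and $0$-optimal. Corollary 3 gives a convex loss calibrated on $\mathcal Q$.

Conversely, suppose that a convex loss is $\varepsilon$-calibrated on $\mathcal Q$ for some $\varepsilon<\kappa/120$. Corollary 3 gives a continuous $\varepsilon'$-optimal rule $g$ with $\varepsilon'<\kappa/120$. On $Z_C$ we have $\lambda_C=1/4$, so by (3) a ranking that violates $C$ has regret at least $\kappa/120$. Thus $z\mapsto g(p_z)$ satisfies each $C$ on $Z_C$, and $\Sigma$ is solvable by Lemmas 8 and 7.

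This proves (a). Corollary 4, applied to $\mathcal Q^{+5}$, proves (b). $\square$

**Remark 2.** The proof gives a computable gap $\kappa/120$. Hence no algorithm approximates the infimal worst-case regret of convex losses on a given noise condition to a given accuracy. On the other hand, positive instances of (a) can be recognized. For each $J$, condition (iii) of Theorem 2 with $J$ polytopes of at most $J$ vertices is a first-order statement over the reals, and such statements are decidable [15]. Since Hilbert's tenth problem is as hard as the halting problem [6], question (a) is exactly as hard as the halting problem.

### 4.3 General Metrics without a Noise Condition

**Theorem 10.** *Given $n$, $\mathcal Y$ and a rational metric $r$, it is undecidable whether some convex loss without auxiliary outputs is calibrated on all of $\mathcal P$.*

*Proof.* Let $\mathcal Y$ be the vertex set of $Z$, so that $Z\subseteq\mathcal P$, and let $\theta=1/(2|\mathcal Y|)$. The items are $1,\dots,6$, a reference item $*$, and one item for each $v\in\mathcal Y$. Let $T(\sigma)$ be the set of $v\in\mathcal Y$ ranked before $*$.

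Let $V(\sigma)=1$ if there is a constraint $C$ such that $T(\sigma)$ is a nonempty simplex of $Z_C$ and the order that $\sigma$ induces on $[6]$ violates $C$. Let $V(\sigma)=0$ otherwise. Define

$$r(y,\sigma)=V(\sigma)+\theta\,|T(\sigma)|-I(y\in T(\sigma)),\quad\text{so that}\quad R(p,\sigma)=V(\sigma)-\sum_{v\in T(\sigma)}(p(v)-\theta).$$

By (F), every value of $T(\sigma)$ is compatible with $V(\sigma)=0$. A ranking is therefore optimal exactly when

$$V(\sigma)=0\quad\text{and}\quad\{v:p(v)>\theta\}\subseteq T(\sigma)\subseteq\{v:p(v)\ge\theta\}.$$

Suppose that $f$ is admissible, and extend it continuously to $\mathcal P$ by the Tietze theorem. Let $\rho'(p)$ be the distribution proportional to $(p(v)-\theta)_+$. Give the score $0$ to $*$, the score $p(v)-\theta$ to each $v$, and the scores $\Lambda(f(\rho'(p)))$ to the items of $[6]$. Every induced ranking satisfies the two inclusions above. If $T(\sigma)$ is a simplex of $Z_C$, then $\rho'(p)\in Z_C$, so $C$ is satisfied. This rule is thus continuous and $0$-optimal.

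Conversely, take a continuous $\varepsilon'$-optimal rule with $\varepsilon'<\theta$. Let $p\in Z_C$, and let $\sigma$ be a ranking induced at $p$. Including in $T(\sigma)$ a vertex of probability zero costs $\theta$, and omitting a most probable vertex costs at least $\theta$. Hence $T(\sigma)$ is a nonempty subset of the support of $p$, so it is a simplex of $Z_C$. Also $V(\sigma)=0$, since $\varepsilon'<1$. The first six scores therefore satisfy $C$ on $Z_C$, and Lemma 8 gives an admissible map.

By Corollary 3 and Lemma 7, a convex loss with auxiliary outputs is calibrated on $\mathcal P$ exactly when $\Sigma$ is solvable. By Theorem 2, $|\mathcal Y|$ auxiliary outputs then suffice. We finally add $|\mathcal Y|$ items that the metric ignores, and their scores play the role of these outputs. $\square$

These metrics do not treat the items symmetrically, so the characterization of [3] does not apply to them.

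## 5 Conclusion

With auxiliary outputs, convex calibration on a finite union of polytopes is equivalent to the existence of a scoring rule that remains optimal under local averaging. This separates the three metrics of [4]. The favorable noise conditions have an explicit description for the PD, whereas no algorithm recognizes them for the AP or the ERR.

Three questions remain open. The noise conditions of Theorem 6 are not convex, and we do not know whether the problem is decidable for the AP on a single polytope. Our criterion is necessary for losses that use neither auxiliary outputs nor added items, but we do not claim that it is sufficient for them. Finally, Theorem 2 gives no bound on the cost of evaluating the loss, and it would be useful to find broad conditions under which this cost is polynomial.

## 6 Proof of Theorem 2

The proof goes through the following local property.

**(L)** There are scoring rules $(g_\delta)_{\delta>0}$ such that, for each $p\in\mathcal Q$, there are a convex set $K_p\subseteq\mathcal U_\varepsilon(p)$ and $\eta_p>0$ with $g_\delta(p')\in K_p$ whenever $p'\in\mathcal Q$, $\|p'-p\|_1<\eta_p$ and $\delta<\eta_p$.

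The first lemma derives (L) from a convex loss. The second turns (L) into the finite object of (iii). The third builds a loss from this object.

**Lemma 11.** *Condition (i) implies (L).*

*Proof.* Choose any $g_\delta(p')\in\mathcal M_\ell(p',\delta)$. Fix $p$, take $\delta_p$ from Definition 1, and put $K_p=\mathcal M_\ell(p,\delta_p)$. This set is the projection of a convex set, so it is convex. Choose $\eta\in(0,1)$ with $(\underline L(p)+2\eta)/(1-\eta)<\underline L(p)+\delta_p$.

For $p'$ close to $p$, we have $p'\ge(1-\eta)p$ coordinatewise. We also have $\underline L(p')\le\underline L(p)+\eta$, because an infimum of linear functions is upper semicontinuous. Since $\ell\ge0$, any pair with $L(p',\mathbf s,\mathbf u)<\underline L(p')+\eta$ satisfies

$$L(p,\mathbf s,\mathbf u)\le\frac{L(p',\mathbf s,\mathbf u)}{1-\eta}<\underline L(p)+\delta_p .$$

Hence $g_\delta(p')\in K_p$ for $\delta<\eta$. $\square$

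Compactness of $\mathcal Q$ does not directly give (iii), because $\eta_p$ may tend to zero as $p$ approaches a distribution where $\mathcal A_\varepsilon$ changes. We handle this with a separate scale for each dimension.

**Lemma 12.** *Property (L) implies (iii).*

*Proof.* The set $\mathcal A_\varepsilon(p)$ is determined by the signs of finitely many affine functions. We can thus triangulate $\mathcal Q$ so that $\mathcal A_\varepsilon$ is constant on the relative interior of each simplex. Let $d$ be the largest dimension of a simplex.

*Coordinates.* A *flag of length $k$* is a chain of simplices $F_0\subset\dots\subset F_k$ with $\dim F_i=i$. Let $b_i$ be the barycenter of $F_i$. For $\mathbf a\in[0,1]^k$, put $a_{k+1}=0$ and

$$x(\mathbf a)=\sum_{i=0}^k t_ib_i,\qquad t_i=a_1\cdots a_i\,(1-a_{i+1}).$$

The map $x$ sends the cube onto $\operatorname{conv}\{b_0,\dots,b_k\}$, a simplex of the barycentric subdivision. It is $2$-Lipschitz in each $a_i$ for the norm $\|\cdot\|_1$. The tail sums $T_i=t_i+\dots+t_k$ equal $a_1\cdots a_i$. The image of a box $\prod_i[a_i^-,a_i^+]$ is therefore the polytope defined by $a_i^-T_{i-1}\le T_i\le a_i^+T_{i-1}$ for $i\in[k]$.

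*Scales.* We define $\eta_0,\tau_1,\eta_1,\dots,\tau_d,\eta_d$ in this order. Given $\tau_1,\dots,\tau_j\in(0,1)$, let $\mathcal C_j$ be the set of points $x(\mathbf a)$, over all flags of length $j$, with $a_i\ge\tau_i$ for all $i$. In particular, $\mathcal C_0$ is the set of vertices.

For each $j$-simplex $F$, the set $\mathcal C_j\cap F$ is a compact subset of the relative interior of $F$, where $\mathcal U_\varepsilon$ is constant. Cover it by finitely many balls with centers $p\in\mathcal C_j\cap F$ and radii $\eta_p/2$. Let $\eta_j$ be the smallest of these radii, over all $F$. Then

$$\forall p^*\in\mathcal C_j:\quad\operatorname{conv}\{g_\delta(p'):\ p'\in\mathcal Q,\ \|p'-p^*\|_1<\eta_j,\ \delta<\eta_j\}\subseteq\mathcal U_\varepsilon(p^*).\tag{4}$$

If $j<d$, choose $0<\tau_{j+1}<\min(1,\eta_j/4)$. At the end, fix $0<\delta<\min_j\eta_j/(4d+4)$.

*Pieces.* Divide the $i$-th axis into the interval $[0,\tau_i]$ and closed intervals of length at most $\delta$ with union $[\tau_i,1]$. The polytopes of (iii) are the images of the resulting boxes, over all flags. Their union is $\mathcal Q$. To the box with upper corner $\mathbf a^+$ we attach the vector $g_\delta(x(\mathbf a^+))$.

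*Verification.* Let $p$ lie in the relative interior of a $j$-simplex $F$. Consider any flag, of length $k$, and any box that contains a point $\mathbf a$ with $x(\mathbf a)=p$. Then $k\ge j$ and $F_j=F$. Moreover $t_j>0$, and $t_i=0$ for $i>j$. Coordinates in the barycentric subdivision are unique, so $p$ determines the weights $t_i$ and the points $b_i$ with $t_i>0$. It therefore determines $a_i=T_i/T_{i-1}>0$ for $i\le j$. If $k>j$, then $a_{j+1}=0$.

Put $a_i^*=\max(a_i,\tau_i)$ for $i\le j$, and let $p^*=x(a_1^*,\dots,a_j^*)$ in the flag $F_0\subset\dots\subset F_j$. Since $a_i^*=1$ exactly when $a_i=1$, the point $p^*$ has positive weight on the same barycenters as $p$. Hence $p^*$ depends only on $p$, and not on the flag or the box. It lies in $\mathcal C_j\cap F$, so $\mathcal U_\varepsilon(p^*)=\mathcal U_\varepsilon(p)$.

The upper corner of the box satisfies $|a_i^+-a_i^*|\le\delta$ for $i\le j$. If $k>j$, it also satisfies $a_{j+1}^+=\tau_{j+1}<\eta_j/4$, and we have $p^*=x(a_1^*,\dots,a_j^*,0,a^+_{j+2},\dots,a_k^+)$. In all cases,

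$$\|x(\mathbf a^+)-p^*\|_1\le 2j\delta+\eta_j/2<\eta_j.$$

By (4), the vectors attached to all the pieces that contain $p$ have their convex hull in $\mathcal U_\varepsilon(p)$. $\square$

The next construction adapts the conjugate construction of polyhedral surrogates in [8] to a decoder that is fixed in advance. Linear regret bounds for polyhedral surrogates are due to Frongillo and Waggoner [9], and we include a short argument for our setting.

**Lemma 13.** *Condition (iii) implies (iv).*

*Proof.* Choose affine functions $h_1,\dots,h_T$ on $\mathbb R^m$ such that each polytope $\phi(\mathcal Q_j)$ is the intersection of some of the half-spaces $\{h_t\ge0\}$. Let $\Theta\subseteq\{-1,0,1\}^T$ be the set of the sign vectors $(\operatorname{sign}h_t(\phi(p)))_t$ for $p\in\mathcal Q$. For each $\theta\in\Theta$, choose $j(\theta)$ such that $\mathcal Q_{j(\theta)}$ contains a point with sign vector $\theta$. Define

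$$G_\theta(\mathbf q)=-\sum_t\theta_th_t(\mathbf q),\qquad\text{and write}\qquad G_\theta(\mathbf q)=b_\theta+\langle\mathbf u^\theta,\mathbf q\rangle.$$

For $p\in\mathcal Q$, we have $G_\theta(\phi(p))\ge-\sum_t|h_t(\phi(p))|$, and the sign vector of $p$ attains this bound. Every minimizing $\theta$ therefore agrees with the nonzero signs of $p$. If $h_t$ is one of the functions that define $\phi(\mathcal Q_{j(\theta)})$, then $\theta_t\ge0$, and so $h_t(\phi(p))\ge0$. Since $\phi$ is injective on $\mathcal Q$, we obtain

$$\theta\text{ minimizes }G_\theta(\phi(p))\ \Rightarrow\ p\in\mathcal Q_{j(\theta)}.\tag{5}$$

For a distribution $\nu$ on $\Theta$, let $(\mathbf s_\nu,\mathbf u_\nu)=\sum_\theta\nu_\theta(\mathbf s^{j(\theta)},\mathbf u^\theta)$. Let $\phi_y$ be the image by $\phi$ of the point mass at $y$, and let $M=1+\max_y\|\phi_y\|_\infty$. Define

$$\ell(y,\mathbf s,\mathbf u)=c_0+\langle\mathbf u,\phi_y\rangle+\min_\nu\Big\{\sum_\theta\nu_\theta b_\theta+M\,\|(\mathbf s,\mathbf u)-(\mathbf s_\nu,\mathbf u_\nu)\|_1\Big\}.$$

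This loss is polyhedral, as a partial minimum of a polyhedral function over a polytope [10, Section 19]. For every $p\in\mathcal P$, the choice of $M$ gives

$$L(p,\mathbf s,\mathbf u)\ge c_0+\min_\nu\Big\{\sum_\theta\nu_\theta G_\theta(\phi(p))+\|(\mathbf s,\mathbf u)-(\mathbf s_\nu,\mathbf u_\nu)\|_1\Big\}.\tag{6}$$

Thus $\ell$ is coercive, and it is nonnegative for a large enough constant $c_0$. We also have $L(p,\mathbf s^{j(\theta)},\mathbf u^\theta)\le c_0+G_\theta(\phi(p))$ for each $\theta$, so

$$\underline L(p)=c_0+\min_\theta G_\theta(\phi(p)).$$

By (6), every minimizer of $L(p,\cdot,\cdot)$ equals $(\mathbf s_\nu,\mathbf u_\nu)$ for some $\nu$ supported on minimizing sign vectors. For $p\in\mathcal Q$, its scores lie in $\mathcal U_\varepsilon(p)$ by (5) and (iii). This set is open, and the risk is continuous and coercive. Hence $\mathcal M_\ell(p,\delta)\subseteq\mathcal U_\varepsilon(p)$ for small $\delta$, so $\ell$ is $\varepsilon$-calibrated on $\mathcal Q$.

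It remains to prove (1). For each $\sigma$, put

$$\Gamma_\sigma(p)=\big(R(p,\sigma)-\underline R(p)-\varepsilon\big)_+,\qquad\Delta_\sigma(p)=\inf\{L(p,\mathbf s,\mathbf u):\sigma\in\operatorname{argsort}(\mathbf s)\}-\underline L(p).$$

Triangulate $\mathcal Q$ so that $\underline L$ and all the $\Gamma_\sigma$ are affine on each simplex. Then $\Delta_\sigma$ is nonnegative and concave on each simplex. By calibration, it is positive wherever $\Gamma_\sigma$ is. Choose $B\ge0$ such that $\Gamma_\sigma\le B\Delta_\sigma$ at every vertex and for every $\sigma$. Concavity extends this inequality to $\mathcal Q$, which gives (1). $\square$

*Proof of Theorem 2.* Lemmas 11, 12 and 13 give (i) $\Rightarrow$ (iii) $\Rightarrow$ (iv). Taking the identity for $\phi$ gives (iv) $\Rightarrow$ (i).

An $\varepsilon$-stable rule $g$ satisfies (L) with $g_\delta=g$, so (ii) $\Rightarrow$ (iii) by Lemma 12. Finally, assume (iii), and let $g(p)=\mathbf s^j$ for any $j$ with $p\in\mathcal Q_j$. The polytopes are closed and finite in number, so some neighborhood of $p$ meets only those that contain $p$. Hence $g$ is $\varepsilon$-stable. $\square$
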